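\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\viol}{\operatorname{viol}}

\title{Stopping-Based Weight Selection and a Coverage Threshold\\ for Constraint-Sampled Approximate Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate linear programming (ALP) with sampled constraints needs two inputs: state-relevance weights and a sampling distribution. Classical bounds suggest the occupancy of the induced policy for the first and that of an optimal policy for the second. We show that both choices can fail, and we identify what suffices. Consider a finite Markov decision process with discount factor $\alpha$ and bounded costs, features and coefficients, in which some ALP-feasible approximation is within $\theta$ of the optimal value function. Let $\Delta^*=\alpha\theta/(1-\alpha)$. Suppose that, for some $\Delta>\Delta^*$, the sampling distribution covers with bounded density ratio the deterministic policies that lose at most $\Delta$ after every history. Then polynomially many constraints and rollouts give a greedy policy with expected loss at most $\Delta^*$ plus any prescribed tolerance, whatever the number of states. The method solves a regularized ALP and adds weight to the first state at which a rollout meets a large Bellman residual. The threshold is exact for black-box algorithms with large action sets: if $\Delta$ is any fixed fraction of $\Delta^*$ below one, polynomially many calls cannot guarantee a loss that vanishes with $\theta$. Covering a single optimal policy suffices when near ties between actions are rare, but not in general.
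\end{abstract}

\section{Introduction}

Many operational problems, from queueing control to appointment scheduling, are Markov decision processes (MDPs) with far too many states to enumerate. Approximate linear programming (ALP) restricts the value function to the span of given basis functions (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). It maximizes a weighted sum of approximate values subject to the Bellman inequalities, and decisions are then taken greedily. There is one inequality for each state-action pair, so implementations often keep only a random sample of them. The user must therefore supply both the \emph{state-relevance weights} and a \emph{sampling distribution}.

For the weights, the bounds of de Farias and Van Roy (2003) point to the discounted occupancy of the greedy policy that the weights themselves induce. Le Tallec and Weber (2004) and de Farias and Weber (2008) study this fixed point, and Pakiman et al.\ (2025) adapt the weights implicitly through guiding constraints. Li et al.\ (2026) replace the greedy policy by a smoothed policy built from the dual solution, and prove convergence to a fixed point under sufficient smoothing. Their analysis uses all constraints. Their queueing-network experiment uses sampled constraints, and they leave that case as a direction for research.

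For the sampling distribution, de Farias and Van Roy (2004) bound the value-function error when constraints are drawn along an optimal policy that starts from the weights. This becomes a policy bound when the weights equal the occupancy of the resulting greedy policy. The required sampling distribution then depends on the outcome of the computation. The policy bound of Desai et al.\ (2012) involves similar idealizations. Lakshminarayanan et al.\ (2018) and Shariff and Szepesv\'ari (2020) avoid them by assuming a known small set of states whose features generate those of all other states.

This leaves a basic question. If the basis approximates the optimal value function and nothing else, what must the sample cover for a good policy to be computable? Related results in reinforcement learning assume more. Policy-search methods need to cover only an optimal policy, but they require approximation conditions at every policy they generate (Kakade and Langford 2002, Agarwal et al.\ 2021). Offline methods with partial coverage also model density ratios (Zhan et al.\ 2022), sometimes together with an action gap (Chen and Jiang 2022) or a distribution that covers near-optimal policies (Mao 2023). Mhammedi et al.\ (2024) need no given distribution, but assume that the occupancies of all policies admit a common cover. The planner of Weisz et al.\ (2021) needs no coverage, but its query bound is exponential in the number of actions.

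\smallskip\noindent
\textit{Contributions.} We answer the question for finite discounted MDPs with bounded costs, features and coefficients. Let $\theta$ be the maximum-norm error of some ALP-feasible approximation, and let $\Delta^*=\alpha\theta/(1-\alpha)$. Theorem~\ref{thm:main} shows that it suffices to cover the deterministic policies that lose at most $\Delta$ after every history, for any $\Delta>\Delta^*$. A new weight update then yields one greedy policy with expected loss at most $\Delta^*$ plus any tolerance. The coverage constant and the size of the basis affect the work, but not this limiting loss. No action gap, density-ratio model or approximation of other value functions is needed. Theorem~\ref{thm:sim} extends the result to simulated transitions. It applies to any finite class of candidate value functions, with a sample size polynomial in the logarithm of the class size.

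The new update is needed: Proposition~\ref{prop:occ} gives an instance that meets our assumptions, in which the occupancy of \emph{every} policy is a poor weight vector for the sampled ALP. The coverage level is also needed: Theorem~\ref{thm:lower} shows that $\Delta^*$ is the exact threshold for black-box algorithms when action sets may be large.

The update stops each rollout at its first large Bellman residual and puts weight only on that state. Rolling out until a consistency test fails is an idea of Weisz et al.\ (2021), also used by Amortila et al.\ (2022), who then query an expert for an action. Replacing a fixed-point iteration by regret minimization follows Ross et al.\ (2011). The new step is Lemma~\ref{lem:cert}, which shows that the stopped state indicates a valid direction of improvement even when the rollout has left the covered region unnoticed.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:method} the method. Section~\ref{sec:analysis} proves the guarantees, Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

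\section{Problem Description}\label{sec:problem}

The MDP has a finite state space $\cS$, finite action sets $\cA(x)$, costs $g(x,a)\in[0,1]$, transition probabilities $P(y\mid x,a)$, initial distribution $\nu$ and discount factor $\alpha\in(0,1)$. Write
\[
H=\frac1{1-\alpha},\qquad P_af(x)=\sum_yP(y\mid x,a)f(y),\qquad t^\pm=\max\{\pm t,0\}.
\]
Let $J^\pi$ be the discounted cost of a policy $\pi$ and $J^*$ the optimal cost. Fix an optimal deterministic stationary policy $u^*$. The \emph{loss} and the \emph{occupancy} of $\pi$ are
\[
L(\pi)=\nu^\top(J^\pi-J^*),\qquad
\mu_\pi(x)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb P^\pi_\nu(X_t=x).
\]
With $\Gamma(x,a)=g(x,a)+\alpha P_aJ^*(x)-J^*(x)\ge0$, telescoping gives the standard identity
\begin{equation}\label{eq:pd}
J^\pi(x)-J^*(x)=\E^\pi_x\sum_{t\ge0}\alpha^t\,\Gamma(X_t,A_t).
\end{equation}

Let $\phi(x)\in\mathbb R^K$ collect the basis functions, and put $\Phi r(x)=\phi(x)^\top r$. The Bellman residual of $r$ is
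\[
s_r(x,a)=g(x,a)+\alpha P_a\Phi r(x)-\Phi r(x).
\]
The greedy policy $u_r$ minimizes $s_r(x,\cdot)$, with ties broken by any fixed rule. Given weights $c\ge0$, the ALP maximizes $c^\top\Phi r$ subject to $s_r\ge0$. The \emph{sampled ALP} keeps only the constraints of $N$ state-action pairs drawn independently from a distribution $\rho$. Except in Theorem~\ref{thm:sim} and Corollary~\ref{cor:class}, we assume as usual that $P_a\phi(x)$ can be evaluated.

Our method searches a compact convex set $\cR\subset\mathbb R^K$. We fix a norm, a continuous function $\Omega$ that is $1$-strongly convex on $\cR$ in this norm, and constants $R,B>0$ with
\[
0\le\Omega\le R^2\ \text{ on }\cR,\qquad \|\phi(x)\|_*\le B\ \text{ on }\cS,
\]
where $\|\cdot\|_*$ is the dual norm. One example is a Euclidean ball with $\Omega(r)=\|r\|_2^2/2$. Another is the simplex with the $1$-norm and $\Omega(r)=\ln K+\sum_kr_k\ln r_k$, for which $R^2=\ln K$.

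\begin{assumption}[Approximation]\label{as:approx}
There are $\bar r\in\cR$ and $\theta\ge0$ such that $\Phi\bar r\ge J^*-\theta$ on $\cS$ and $s_{\bar r}\ge0$ on the support of $\rho$.
\end{assumption}

We set $\Delta^*=\alpha\theta H$. Any ALP-feasible point of $\cR$ within $\theta$ of $J^*$ satisfies Assumption~\ref{as:approx}. The assumption is weaker than this, since it ignores constraints that are never sampled. If $\|f-J^*\|_\infty\le\varepsilon$, then
\begin{equation}\label{eq:shift}
f-(1+\alpha)\varepsilon H\quad\text{satisfies all Bellman inequalities and is at least }J^*-2\varepsilon H.
\end{equation}
This is the shift used by de Farias and Van Roy (2003). When $\cR$ represents the shifted function, we may take $\theta=2\varepsilon H$ and $\Delta^*=2\alpha\varepsilon H^2$.

We need to cover only near-optimal policies of a simple form. Given a deterministic stationary policy $u$ and a set $D\subseteq\cS$, the \emph{detour} $(u,D)$ follows $u$ before the time $\tau=\min\{t\ge0:X_t\notin D\}$ and follows $u^*$ from then on. A detour $\pi$ is \emph{$\Delta$-optimal} if $J^\pi\le J^*+\Delta$ at every state. It then loses at most $\Delta$ after every history. In particular, by \eqref{eq:pd}, it never takes an action with $\Gamma>\Delta$. Throughout, a term multiplied by $\alpha^\infty$ is zero.

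\begin{assumption}[Coverage at level $\Delta$]\label{as:cover}
There are $C\ge1$, $\zeta\ge0$ and an exceptional set $Z\subseteq\cS$ such that every $\Delta$-optimal detour $\pi=(u,D)$ with $D\cap Z=\emptyset$ satisfies
\[
\mu_\pi(x)\le C\rho(x,u^*(x))\quad\forall x\in\cS,
\qquad\text{and}\qquad
\E^\pi_\nu\bigl[\alpha^\tau\one\{X_\tau\in Z\}\bigr]\le\zeta .
\]
The coverage is \emph{exact} if $Z=\emptyset$ and $\zeta=0$.
\end{assumption}

Exact coverage is the main case; the set $Z$ is used only in Corollary~\ref{cor:ties}. The user need not know $u^*$: pairing a covering state distribution with uniform actions multiplies $C$ by at most $\bar A=\max_x|\cA(x)|$. Assumption~\ref{as:cover} asks nothing of states that can be reached only through a costly mistake. Occupancy weights can fail because of such states.

\begin{proposition}[Failure of Occupancy Weights]\label{prop:occ}
For every $\theta\in(0,1/20]$ there is an MDP with five states, two basis functions and $\alpha=1/2$, so that $\Delta^*=\theta$, with the following properties. Assumption~\ref{as:approx} holds, and coverage is exact at level $2\theta$ with $C=3$. Once the six pairs in the support of $\rho$ have been drawn, the sampled ALP with $c=\mu_\pi$ has the same unique solution for every policy $\pi$. Its greedy policy has loss at least $2/5$.
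\end{proposition}

\begin{proof}
The system starts at $x_0$ and moves deterministically as in the table. The approximation is $r_1+r_2\psi$.
\[
\begin{array}{clccc}
\toprule
\text{state}&\text{action}&\text{cost}&\text{next state}&\psi\\
\midrule
x_0&\text{stop}&\theta&o&\theta\\
&\text{go}&1/5&x_1&\\
x_1&&0&x_2&-4/5\\
x_2&\text{continue}&0&x_3&2\\
&\text{exit}&1&o&\\
x_3&&0&o&6\\
o&&0&o&0\\
\bottomrule
\end{array}
\]
Let $\rho$ be uniform on all pairs except the one at $x_3$. We have $J^*(x_0)=\theta$ and $J^*=0$ elsewhere, so $\bar r=0$ satisfies Assumption~\ref{as:approx}. Since $\Gamma(x_0,\text{go})=1/5-\theta>2\theta$, every $2\theta$-optimal detour stops at once. Its occupancy is $1/2$ at each of $x_0$ and $o$, so $C=3$.

The constraints at $o$ and $(x_0,\text{go})$ read
\[
r_1\le0,\qquad r_1+(4/5+2\theta)r_2\le2/5 .
\]
Both are tight at $r_1=0$, $r_2=1/(2+5\theta)\in[4/9,1/2)$. At this point the residuals of stop, $x_1$, continue and exit are $\theta(1-r_2)$, $9r_2/5$, $r_2$ and $1-2r_2$, which are all positive. The point is therefore the unique maximizer of $r_1+r_2\,c^\top\psi$ whenever $0<c^\top\psi<4/5$. If $\pi$ chooses go with probability $q$, then
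\[
\mu_\pi^\top\psi=\theta/2+q/20+6\mu_\pi(x_3),
\]
which lies in this range because $\mu_\pi(x_3)\le1/16$. The greedy policy chooses go and then exit. Its loss is $1/5+1/4-\theta\ge2/5$.
\end{proof}

The conclusion applies to the fixed points of both the primal and the dual updates in Li et al.\ (2026), since these are occupancies. Adding constraints along the greedy trajectory does not help, because all of them are already present. The difficulty is that the objective gains more from overestimating $J^*(x_2)$ than it loses from underestimating $J^*(x_1)$. The useful place for weight is $x_1$, where the greedy trajectory first meets a large residual.

\section{Stopping-Based Selection of State-Relevance Weights}\label{sec:method}

Like the framework of Li et al.\ (2026), our method alternates between generating a policy and updating the weights. It does not seek a fixed point.

\smallskip\noindent
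\textit{Policy Generation.} The constraints are sampled once. Let $\cR_N$ be the set of $r\in\cR$ that satisfy them. Under Assumption~\ref{as:approx}, this set contains $\bar r$. Given weights $c$, we solve the convex program
\begin{equation}\label{eq:ralp}
r(c)=\operatorname*{arg\,max}_{r\in\cR_N}\ \bigl\{c^\top\Phi r-\Omega(r)\bigr\}
\end{equation}
and use the greedy policy of $r(c)$. The weights are not normalized, so the regularizer matters less as they accumulate.

\smallskip\noindent
\textit{Weight-Update Rule.} For a target level $\Delta>0$, let
\[
\delta=\frac{\Delta}{\alpha H},\qquad \cT_r=\Bigl\{x:\min_{a}s_r(x,a)>\delta\Bigr\}.
\]
We simulate one greedy trajectory of geometric length and add weight to the first state of $\cT_r$ that it visits, if there is one.

\begin{algo}[Stopped Rollouts]\label{alg}
The inputs are $\Delta$, $N$ and $M$. Set $\eta=R/(B\sqrt M)$ and $c=0$, and draw $N$ pairs from $\rho$. For $m=1,\dots,M$:
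\begin{enumerate}
\item Compute $r_m=r(c)$ and draw $x\sim\nu$.
\item If $x\in\cT_{r_m}$, increase $c(x)$ by $\eta$ and end the iteration.
\item Otherwise, end the iteration with probability $1-\alpha$. With probability $\alpha$, replace $x$ by a draw from $P(\cdot\mid x,u_{r_m}(x))$ and return to Step 2.
\end{enumerate}
Return $\hat r=r_m$ for a uniformly random $m$.
\end{algo}

An iteration takes at most $H$ greedy steps in expectation. The algorithm uses $\rho$ only through its samples, and it is never told whether a state is covered.

\section{Convergence and Performance Analysis}\label{sec:analysis}

Section~\ref{sec:stopped} bounds the loss of any greedy policy in terms of its stopped rollout. Section~\ref{sec:conv} shows that this bound is small on average over the iterations.

\subsection{Performance Analysis}\label{sec:stopped}

The idea is as follows. At a covered state, $\Phi r$ is nearly a lower bound on $J^*$, and a large residual shows that it is too low. At an uncovered state, $\Phi r$ may be too high. However, a greedy trajectory can leave the covered region only by incurring a loss, and while its residuals stay small, that loss reappears as an underestimate of $J^*$ further along. Stopping at the first large residual preserves this underestimate.

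Fix $r$, and write $u=u_r$, $\cT=\cT_r$ and $e=J^*-\Phi r$. Let $\sigma=\min\{t\ge0:X_t\in\cT\}$, and define
\begin{align*}
W(x)&=\E^u_x\bigl[\alpha^\sigma\bigl(e(X_\sigma)-\delta\bigr)\bigr],\\
\ell(x)&=\E^u_x\sum_{t<\sigma}\alpha^t\,\Gamma(X_t,u(X_t)),\\
v(x)&=\E^{u^*}_x\sum_{t\ge0}\alpha^t\,s_r(X_t,u^*(X_t))^- .
\end{align*}
Thus $W$ measures the underestimate at the stopped state, $\ell\ge0$ is the loss incurred before stopping, and $v\ge0$ is the constraint violation along an optimal continuation.

\begin{lemma}[Stopped Error]\label{lem:point}
We have $W\ge-v$ on $\cT$, and $W\ge\ell-\Delta-v$ outside $\cT$.
\end{lemma}

\begin{proof}
The definitions of $\Gamma$ and $s_r$ give
\begin{equation}\label{eq:drift}
\alpha P_ae(x)-e(x)=\Gamma(x,a)-s_r(x,a).
\end{equation}
Since $\Gamma=0$ along $u^*$, it follows that $e(x)=\E_x^{u^*}\sum_{t\ge0}\alpha^ts_r(X_t,u^*(X_t))$. Removing the first term of this sum yields
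\begin{equation}\label{eq:opt}
e(x)-s_r(x,u^*(x))\ge-v(x).
\end{equation}

If $x\in\cT$, then $\sigma=0$ and $\delta<s_r(x,u^*(x))$. Hence $W(x)=e(x)-\delta\ge-v(x)$.

If $x\notin\cT$, then $\sigma\ge1$. Summing \eqref{eq:drift} along $u$ up to time $\sigma$ gives
\[
W(x)=e(x)+\ell(x)-\E^u_x\Bigl[\sum_{t<\sigma}\alpha^ts_r(X_t,u(X_t))+\alpha^\sigma\delta\Bigr].
\]
The term $t=0$ is at most $s_r(x,u^*(x))$, because $u$ is greedy. Each later residual in the sum is at most $\delta$. The bracket is therefore at most
\[
s_r(x,u^*(x))+\delta\sum_{t\ge1}\alpha^t=s_r(x,u^*(x))+\Delta,
\]
and \eqref{eq:opt} completes the proof.
\end{proof}

We next define the two quantities that the algorithm controls:
\[
G(r)=\E^u_\nu\bigl[\alpha^\sigma\phi(X_\sigma)^\top(\bar r-r)\bigr],
\qquad
\viol(r)=\sum_{x,a}\rho(x,a)\,s_r(x,a)^- .
\]

\begin{lemma}[Stopped-Rollout Loss Bound]\label{lem:cert}
Let Assumptions~\ref{as:approx} and~\ref{as:cover} hold with $\Delta^*<\Delta\le H$. For every $r\in\mathbb R^K$,
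\[
\bigl(L(u_r)-\Delta\bigr)^+\le\frac{H^2}{\Delta-\Delta^*}\Bigl[G(r)+CH\viol(r)+\Delta\zeta\Bigr].
\]
\end{lemma}

\begin{proof}
Denote the bracket by $Y$. Put $p=\E^u_\nu[\alpha^\sigma]$ and $\gamma=\delta-\theta=(\Delta-\Delta^*)/(\alpha H)>0$.

We first construct a covered policy. Let $\pi$ be the detour $(u,D)$ with
\[
D=\{x\notin\cT\cup Z:\ \ell(x)\le\Delta\}.
\]
Its exit time satisfies $\tau\le\sigma$. By \eqref{eq:pd} and $\Gamma\ge0$, its loss from $x\in D$ is at most $\ell(x)\le\Delta$, and its loss from $x\notin D$ is zero. Hence Assumption~\ref{as:cover} applies to $\pi$, and
\begin{equation}\label{eq:transfer}
\E^u_\nu[\alpha^\tau v(X_\tau)]
=\E^\pi_\nu\sum_{t\ge\tau}\alpha^ts_r(X_t,u^*(X_t))^-
\le H\sum_x\mu_\pi(x)\,s_r(x,u^*(x))^-
\le CH\viol(r).
\end{equation}
The same calculation for the detour $(u,\emptyset)$ gives $\nu^\top v\le CH\viol(r)$.

A state outside $D$ belongs to $\cT$, has $\ell>\Delta$, or belongs to $Z$. In each case Lemma~\ref{lem:point} gives $W\ge-v-\Delta\one_Z$ at that state. By the strong Markov property at $\tau\le\sigma$,
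\[
\nu^\top W=\E^u_\nu[\alpha^\tau W(X_\tau)]\ge-CH\viol(r)-\Delta\zeta .
\]
Assumption~\ref{as:approx} gives $\Phi\bar r-\Phi r\ge e-\theta$, so
\begin{equation}\label{eq:G}
G(r)\ge\nu^\top W+\gamma p .
\end{equation}
The last two displays imply $Y\ge\gamma p\ge0$.

It remains to bound the loss. Splitting \eqref{eq:pd} at $\sigma$ and using $J^u-J^*\le H$ gives $L(u)\le\nu^\top\ell+Hp$. Since $\ell=0$ on $\cT$, Lemma~\ref{lem:point} gives $\ell\le\Delta+W+v$ at every state. With \eqref{eq:G}, we obtain
\[
L(u)-\Delta\le G(r)+CH\viol(r)+Hp\le(1+H/\gamma)\,Y .
\]
Finally, $1+H/\gamma\le(H+\alpha H^2)/(\Delta-\Delta^*)=H^2/(\Delta-\Delta^*)$.
\end{proof}

The set $D$ depends on the unknown $J^*$ and appears only in the proof. The greedy policy itself need not be covered.

\subsection{Convergence}\label{sec:conv}

We use the regret bound for follow-the-regularized-leader (Shalev-Shwartz 2012, Theorem 2.11) in the following form. Let $\mathcal K\subseteq\cR$ be nonempty, closed and convex, and let $\|z_j\|_*\le B'$ for $j=1,\dots,n$. If $r_j$ maximizes $\frac{R}{B'\sqrt n}\sum_{i<j}z_i^\top r-\Omega(r)$ over $\mathcal K$, then
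\begin{equation}\label{eq:ftrl}
\sum_{j=1}^nz_j^\top(r-r_j)\le2RB'\sqrt n\qquad\forall r\in\mathcal K .
\end{equation}

\begin{lemma}[Optimization and Sampling Errors]\label{lem:errors}
Under Assumption~\ref{as:approx}, Algorithm~\ref{alg} satisfies
\[
\E\,G(\hat r)\le\frac{2RB}{\sqrt M},\qquad \E\viol(\hat r)\le\frac{8RB}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Let $z_m=\phi(x)$ if iteration $m$ adds weight to $x$, and let $z_m=0$ if it adds none. The rollout passes its first $t$ coin tosses with probability $\alpha^t$. Hence the conditional expectation of $z_m^\top(\bar r-r_m)$, given the sample and the earlier iterations, is $G(r_m)$. Apply \eqref{eq:ftrl} with $\mathcal K=\cR_N$ and $r=\bar r$, and take expectations. This proves the first bound.

For the second bound, let $(x_j,a_j)$ be the sampled pairs and put $y_j=\phi(x_j)-\alpha P_{a_j}\phi(x_j)$, so that $\|y_j\|_*\le2B$. The quantity $s_r(x_j,a_j)^-$ is a $1$-Lipschitz function of $y_j^\top r$, and it vanishes for $r\in\cR_N$. Let $\epsilon_j$ be independent uniform signs. Symmetrization and contraction (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9) give
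\begin{equation}\label{eq:rad}
\E\viol(\hat r)\le\E\sup_{r\in\cR}\Bigl[\viol(r)-\frac1N\sum_js_r(x_j,a_j)^-\Bigr]
\le\frac2N\,\E\sup_{r\in\cR}\sum_j\epsilon_jy_j^\top r .
\end{equation}
Now apply \eqref{eq:ftrl} with $\mathcal K=\cR$ and $z_j=\epsilon_jy_j$. The $j$th maximizer is independent of $\epsilon_j$, so its inner product with $z_j$ has mean zero. The last expectation in \eqref{eq:rad} is therefore at most $4RB\sqrt N$.
\end{proof}

\begin{theorem}[Covering Near-Optimal Policies Suffices]\label{thm:main}
Let Assumptions~\ref{as:approx} and~\ref{as:cover} hold with $\Delta^*<\Delta\le H$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\bigl(L(u_{\hat r})-\Delta\bigr)^+\le\frac{H^2}{\Delta-\Delta^*}
\left[\frac{2RB}{\sqrt M}+\frac{8CHRB}{\sqrt N}+\Delta\zeta\right].
\end{equation}
In particular, suppose that coverage is exact at some level $\Delta_0\in(\Delta^*,H]$, and let $0<\xi\le\Delta_0-\Delta^*$. With
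\[
\Delta=\Delta^*+\xi,\qquad M\ge\Bigl(\frac{4RBH^2}{\xi^2}\Bigr)^2,\qquad N\ge\Bigl(\frac{16CRBH^3}{\xi^2}\Bigr)^2,
\]
we have $\E L(u_{\hat r})\le\Delta^*+2\xi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cert} to $\hat r$, take expectations and use Lemma~\ref{lem:errors}. For the second claim, exact coverage at level $\Delta_0$ implies exact coverage at every lower level with the same $C$. The stated values of $M$ and $N$ make the right-hand side of \eqref{eq:main} at most $\xi$.
\end{proof}

The bound does not involve the number of states, and it involves $K$ only through $R$ and $B$. If $J^*=\Phi\bar r$ for some $\bar r\in\cR$, then $\Delta^*=0$, and exact coverage at any positive level gives arbitrarily small loss. The theorem also shows when sampling along a single optimal policy is enough.

\begin{corollary}[Rare Near Ties]\label{cor:ties}
Let Assumption~\ref{as:approx} hold, and suppose only that $\mu_{u^*}(x)\le C\rho(x,u^*(x))$ for all $x$. Let $0<\Delta\le H$ with $\Delta\ge2\Delta^*$. Let $Z$ be the set of states with an action $a\ne u^*(x)$ such that $\Gamma(x,a)\le\Delta$, and let $\tau_Z$ be its hitting time. Then
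\[
\E\bigl(L(u_{\hat r})-\Delta\bigr)^+\le\frac{2H^2}{\Delta}\left[\frac{2RB}{\sqrt M}+\frac{8CHRB}{\sqrt N}\right]+2H^2\,\E^{u^*}_\nu[\alpha^{\tau_Z}].
\]
\end{corollary}

\begin{proof}
A $\Delta$-optimal detour $(u,D)$ with $D\cap Z=\emptyset$ has $u=u^*$ on $D$, so it coincides with $u^*$. If it exits into $Z$, then $\tau=\tau_Z$. Thus Assumption~\ref{as:cover} holds with $\zeta=\E^{u^*}_\nu[\alpha^{\tau_Z}]$. Now use $\Delta-\Delta^*\ge\Delta/2$ in \eqref{eq:main}.
\end{proof}

Exact one-step expectations can be replaced by averages over $n$ simulated successors. Appendix~\ref{app:sim} specifies this version of the algorithm and proves the next result.

\begin{theorem}[Simulated Transitions]\label{thm:sim}
Under the hypotheses of \eqref{eq:main}, suppose that $|\Phi r|\le V$ for all $r\in\cR$, and let $\omega=V\sqrt{2\ln(2\bar AN^2)/n}$. The policy returned by the simulated version satisfies \eqref{eq:main} with the right-hand side increased by
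\[
\frac{2H^3(H+C)\,\omega}{\Delta-\Delta^*}+\frac HN .
\]
\end{theorem}

\begin{corollary}[Arbitrary Finite Classes]\label{cor:class}
Let $\mathcal F$ be a finite class of at least two functions $\cS\to[0,H]$, one of which is within a known $\varepsilon\le1/2$ of $J^*$ in maximum norm. Suppose that coverage is exact at a level $\Delta_0\le H$, and let $0<\xi\le\Delta_0-2\alpha\varepsilon H^2$. Then a policy with expected loss at most $2\alpha\varepsilon H^2+3\xi$ can be found from an expected number of draws and simulated transitions that is polynomial in $\ln|\mathcal F|$, $\bar A$, $H$, $C$ and $1/\xi$.
\end{corollary}

\begin{proof}
Use the basis functions $f-(1+\alpha)\varepsilon H$ for $f\in\mathcal F$, and let $\cR$ be the simplex. Then $R^2=\ln|\mathcal F|$ and $B=V=H$, and \eqref{eq:shift} gives $\theta=2\varepsilon H$. Choose $\Delta$, $M$ and $N\ge2H/\xi$ as in Theorem~\ref{thm:main}. Then choose $n$ so that the first term in Theorem~\ref{thm:sim} is at most $\xi/2$.
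\end{proof}

Corollary~\ref{cor:class} bounds samples only, since \eqref{eq:ralp} then has $|\mathcal F|$ variables.

\begin{remark}[Generalizations]
The density bound in Assumption~\ref{as:cover} is used only for the last inequality of \eqref{eq:transfer}. It can therefore be replaced by the weaker, basis-dependent condition $\sum_x\mu_\pi(x)s_r(x,u^*(x))^-\le C\viol(r)$ for all $r\in\cR$.
\end{remark}

\section{Limits of Weaker Coverage}\label{sec:limits}

We now consider arbitrary randomized, adaptive algorithms with \emph{black-box} access to the model. A \emph{call} is a draw from $\nu$, a draw from $\rho$, one simulated transition from a chosen pair, or an inspection of a chosen state $x$. An inspection returns $\phi(x)$, together with $g(x,a)$ and $P_a\phi(x)$ for all actions $a$. The algorithm may return any policy. Algorithm~\ref{alg} makes $O(N+MH)$ calls in expectation.

Both lower bounds use one deterministic construction. Fix integers $b\ge2$ and $h,m\ge1$, and a number $\theta\in[0,1)$. Let $n=b^h$. A \emph{word} is a string over $\{1,\dots,b\}$, and it is \emph{full} if it has length $h$. The hidden data are full words $k_{i,t}$, for $1\le i\le n$ and $0\le t<m$, and one further full word $w$.
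\begin{itemize}
\item The states are a cost-free absorbing state $o$, the \emph{lock} states $(i,t,y)$ with $|y|<h$, and the \emph{trap} states $y$ with $|y|\le h$. The distribution $\nu$ is uniform on the states $(i,0,\varnothing)$.
\item An action appends a letter to $y$. When it completes a full word in lock $(i,t)$, the next state is $o$ if that word is $k_{i,t}$. Otherwise the next state is $(i,t+1,\varnothing)$, or the trap root $\varnothing$ if $t=m-1$.
\item A full trap state $y$ has a single action, which costs $\one\{y\ne w\}$ and leads to $o$. Every action at the trap root, or at $(i,t,\varnothing)$ with $t\ge1$, costs $\theta$. All other costs are zero.
\end{itemize}
Let $u^*$ spell the hidden words. Then $J^*=0$ on the support of $\nu$, and $J^*\le\theta$ on the locks and at the trap root. On the nonempty trap words,
\begin{equation}\label{eq:trap}
J^*(y)=\alpha^{h-|y|}\,\one\{y\text{ is not a prefix of }w\}.
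\end{equation}
The trap, and the nearly orthogonal features that we place on it below, follow Du et al.\ (2020). The locks force any algorithm into the trap through a series of small mistakes.

\begin{lemma}[Hidden Words]\label{lem:hidden}
Suppose that the features do not depend on the hidden data and vanish outside the nonempty trap words. Suppose that a draw from $\rho$ selects $i$ uniformly and then selects a pair by a rule that depends only on $i$ and $(k_{i,t})_t$. Then, for some hidden data, an algorithm that makes at most $Q$ calls has expected loss at least
\[
\alpha^{(m+1)h}\Bigl(1-\frac{Q+m+1}{n}\Bigr).
\]
\end{lemma}

\begin{proof}
Draw the hidden words and an index $I$ independently and uniformly. A \emph{run} consists of the algorithm's calls, followed by one trajectory of its policy from $(I,0,\varnothing)$.

Define a fictitious run with the same randomness and three changes. No word opens a lock with index $I$, every full trap state costs $1$, and a draw from $\rho$ that selects $I$ returns the pair at $o$. Inspections of lock states do not depend on the hidden data. Given $I$, the fictitious run is therefore independent of $(k_{I,t})_t$ and $w$.

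The two runs agree unless the fictitious run selects $I$ in a draw from $\rho$, tries $k_{I,t}$ in lock $(I,t)$, or observes the cost at $w$. Each call does so with probability at most $1/n$. The final trajectory tries $m$ words in the locks and visits one full trap state. Hence the runs agree with probability at least $1-(Q+m+1)/n$. When they agree, the trajectory pays $1$ at time $(m+1)h$. Since costs are nonnegative and $\nu^\top J^*=0$, the bound holds on average over the hidden data, and thus for some choice of them.
\end{proof}

\begin{theorem}[Necessity of the Coverage Level]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\alpha\in(0,1)$ and $\kappa\in[0,1)$. There is a constant $C=C(\alpha,\kappa)$ with the following property. For every $\theta\in(0,1)$ and every prime $q$, there is a family of instances with $K=q^2+1$, $R=1$, $B=\sqrt2$ and $\bar A=q^{\lfloor\theta q\rfloor+1}$, in which Assumption~\ref{as:approx} holds with this $\theta$ and coverage is exact at level $\kappa\Delta^*$ with constant $C$. Every black-box algorithm that makes at most $q^{\theta q}/2-C$ calls has expected loss at least $\alpha^2(1-\kappa)/2$ on some member of the family.
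\item[(b)] For every $h\ge2$, there is a family with $\bar A=2$ and $H=4h$, in which $J^*$ is one of $K=2^h$ basis functions with values in $[0,1]$, and $\rho$ is the state-action occupancy of $u^*$. Every black-box algorithm that makes at most $2^{h-1}-2$ calls has expected loss at least $1/4$ on some member of the family.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $h=1$, $d=\lfloor\theta q\rfloor<q$ and $b=n=q^{d+1}\ge q^{\theta q}$. Let $m$ be the least positive integer with $\alpha^m<1-\kappa$, and let $C=2m$.

Identify the letters with the polynomials of degree at most $d$ over $\mathbb F_q$. Let $z_y\in\mathbb R^{q^2}$ be the indicator vector of the graph of $y$, divided by $\sqrt q$. These are unit vectors, and $0\le z_y^\top z_{y'}\le d/q\le\theta$ for $y\ne y'$. Set $\phi(y)=(1,-z_y)$ on the full trap states and $\phi=0$ elsewhere. Let $\cR$ be the Euclidean ball of radius $\sqrt2$, and let $\bar r=(1,z_w)$. Then $\Phi\bar r$ lies in $[1-\theta,1]$ at the full trap states other than $w$, and it is zero at all other states. Hence $\Phi\bar r\ge J^*-\theta$. Also $0\le\Phi\bar r(x)\le g(x,a)$ for all pairs, so $\bar r$ satisfies every Bellman inequality.

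A path from the support of $\nu$ to the trap costs at least
\[
\theta(\alpha+\dots+\alpha^m)=(1-\alpha^m)\Delta^*>\kappa\Delta^* .
\]
Thus no deterministic policy that is $\kappa\Delta^*$-optimal from every state enters the trap from $\nu$. Let $\rho$ put mass $1/2$ on the pair at $o$, and mass $1/(2mn)$ on each lock state paired with its optimal action. Every lock state has occupancy at most $1/n$, so coverage is exact with constant $2m$. Since $C\ge m+1$, Lemma~\ref{lem:hidden} gives an expected loss of at least $\alpha^{m+1}/2$. The minimality of $m$ gives $\alpha^{m-1}\ge1-\kappa$, which proves the claim.

(b) Take $b=2$, $m=1$, $\theta=0$ and $\alpha=1-1/(4h)$. For each full word $w'$, include the basis function given by \eqref{eq:trap} with $w'$ in place of $w$, extended by zero. The function for $w'=w$ is $J^*$. The occupancy of $u^*$ has the form required by Lemma~\ref{lem:hidden}. The expected loss is therefore at least $\alpha^{2h}/2\ge1/4$.
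\end{proof}

In part (a), the loss bound does not depend on $\theta$, and for fixed $\theta$ the number of calls is superpolynomial in $K$. Coverage slightly above $\Delta^*$ thus gives a loss close to $\Delta^*$, whereas coverage slightly below it allows a loss that is larger by an arbitrary factor. In part (b), the simplex gives $R^2=h\ln2$ and $B=1$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:class} have no polynomial analogue when only one optimal policy is covered, even if $J^*$ is represented exactly.

\section{Conclusion}\label{sec:conclusion}

When constraints are sampled, occupancy weights can reward errors in regions that the sample has missed. Weighting the first large Bellman residual of each rollout avoids this. With bounded costs, features and coefficients, the resulting method needs only an approximation of the optimal value function and a sample that covers the near-optimal policies. For black-box algorithms with large action sets, the required coverage level is exactly $\alpha\theta/(1-\alpha)$.

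Several questions remain. The threshold is sharp in terms of the feasible approximation error $\theta$. We have not shown that $2\alpha\varepsilon/(1-\alpha)^2$ is sharp in terms of the unconstrained error $\varepsilon$, or that the threshold is unchanged for a fixed number of actions. Coverage is prior knowledge that the algorithm does not verify. The polynomial rates are probably not optimal, and we have not tested the method numerically. Finally, our rollouts take greedy steps, and it would be useful to combine the stopping rule with the dual-based policies of Li et al.\ (2026), which avoid them.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Agarwal A, Kakade SM, Lee JD, Mahajan G (2021) On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research} 22.

Amortila P, Jiang N, Madeka D, Foster DP (2022) A few expert queries suffices for sample-efficient RL with resets and linear value approximation. \emph{NeurIPS}.

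Chen J, Jiang N (2022) Offline reinforcement learning under value and density-ratio realizability: The power of gaps. \emph{UAI}.

de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. \emph{Operations Research} 51(6).

de Farias DP, Van Roy B (2004) On constraint sampling in the linear programming approach to approximate dynamic programming. \emph{Mathematics of Operations Research} 29(3).

de Farias DP, Weber T (2008) Choosing the cost vector of the linear programming approach to approximate dynamic programming. \emph{IEEE Conference on Decision and Control}.

Desai VV, Farias VF, Moallemi CC (2012) Approximate dynamic programming via a smoothed linear program. \emph{Operations Research} 60(3).

Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. \emph{ICML}.

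Lakshminarayanan C, Bhatnagar S, Szepesv\'ari C (2018) A linearly relaxed approximate linear program for Markov decision processes. \emph{IEEE Transactions on Automatic Control} 63(4).

Le Tallec Y, Weber T (2004) How to choose the state relevance weight of the approximate linear program? Manuscript, MIT.

Li S, Cire AA, Diamant A, Sarhangian V (2026) Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

Mao C (2023) Offline reinforcement learning with additional covering distributions. \emph{Transactions on Machine Learning Research}.

Mhammedi Z, Foster DJ, Rakhlin A (2024) The power of resets in online reinforcement learning. \emph{NeurIPS}.

Pakiman P, Nadarajah S, Soheili N, Lin Q (2025) Self-guided approximate linear programs. \emph{Management Science}; arXiv:2001.02798.

Ross S, Gordon GJ, Bagnell JA (2011) A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}.

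Schweitzer PJ, Seidmann A (1985) Generalized polynomial approximations in Markovian decision processes. \emph{Journal of Mathematical Analysis and Applications} 110(2).

Shalev-Shwartz S (2012) Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning} 4(2).

Shalev-Shwartz S, Ben-David S (2014) \emph{Understanding Machine Learning}. Cambridge University Press.

Shariff R, Szepesv\'ari C (2020) Efficient planning in large MDPs with weak linear function approximation. \emph{NeurIPS}; arXiv:2007.06184.

Weisz G, Amortila P, Janzer B, Abbasi-Yadkori Y, Jiang N, Szepesv\'ari C (2021) On query-efficient planning in MDPs under linear realizability of the optimal state-value function. \emph{COLT}; arXiv:2102.02049.

Zhan W, Huang B, Huang A, Jiang N, Lee JD (2022) Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}.
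\endgroup

\appendix
\section{Simulated Transitions}\label{app:sim}

Let $\hat s_r(x,a)$ be the residual in which $P_a\phi(x)$ is replaced by an average over $n$ independent successors. The simulated version of Algorithm~\ref{alg} makes two changes.
\begin{enumerate}
\item Each sampled constraint becomes $\hat s_r(x_j,a_j)\ge-\omega$, with its own successors. If no point of $\cR$ is feasible, any policy is returned.
\item On the first visit of a trajectory to a state, $n$ new successors are drawn for each action and kept for the rest of that trajectory. The greedy action and the stopping test use the resulting $\hat s_r$. The returned policy selects its actions in the same way.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\emph{Rollouts.} Fix $r$. We may regard the successors used by one trajectory as drawn in advance for all pairs, independently of its own transitions. Given this table, the action rule $u$ and the stopping set $\cT$ are deterministic and stationary. Let
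\[
d(x)=\max_a|\hat s_r(x,a)-s_r(x,a)|,\qquad v'(x)=\E^u_x\sum_{t\ge0}\alpha^td(X_t).
\]
On $\cT$ we have $\delta<s_r(x,u^*(x))+d(x)$. Outside $\cT$ we have both $s_r(x,u(x))\le\delta+d(x)$ and $s_r(x,u(x))\le s_r(x,u^*(x))+2d(x)$. The proof of Lemma~\ref{lem:point} therefore holds with $v+2v'$ in place of $v$. Since $\E^u_\nu[\alpha^\tau v'(X_\tau)]\le\nu^\top v'$, Lemma~\ref{lem:cert} holds with $2\nu^\top v'$ added inside the bracket.

Each estimation error is sub-Gaussian with variance proxy $V^2/n$, so $\E d(x)\le V\sqrt{2\ln(2\bar A)/n}\le\omega$. At a first visit, the table entry is independent of the past. Bounding $d(X_t)$ by the sum of $d$ over the first visits up to time $t$ gives $\E d(X_t)\le(t+1)\omega$. Hence $\E\,\nu^\top v'\le H^2\omega$. The loss of the returned policy is the average of $L(u)$ over tables. By convexity of the positive part, Lemma~\ref{lem:cert} holds for this policy with $G$ averaged over tables and $2H^2\omega$ added inside the bracket.

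\emph{Constraints.} Let $F$ be the event that $\bar r$ satisfies all $N$ constraints. Hoeffding's inequality gives $\mathbb P(F^c)\le N\exp(-n\omega^2/(2V^2))\le1/N$, so $F^c$ contributes at most $H/N$. Given any constraint sample in $F$, the first bound of Lemma~\ref{lem:errors} holds with the same proof.

Put $f_r=(\hat s_r+\omega)^-$, viewed as a function of a pair and its successors. Write $\mathbb Qf$ for its mean and $\mathbb Q_Nf$ for its sample mean. Jensen's inequality gives $\mathbb Qf_r\ge\viol(r)-\omega$. Since $s_{\bar r}\ge0$ on the support of $\rho$, we also have $\mathbb Qf_{\bar r}\le V/\sqrt n\le\omega$. The variable
\[
\Xi=\sup_{r\in\cR}\,(\mathbb Q-\mathbb Q_N)(f_r-f_{\bar r})
\]
is nonnegative. Because $(\mathbb Q-\mathbb Q_N)f_{\bar r}$ has mean zero, the argument for \eqref{eq:rad} gives $\E\,\Xi\le8RB/\sqrt N$. On $F$ we have $\mathbb Q_Nf_{\hat r}=\mathbb Q_Nf_{\bar r}=0$, and so $\viol(\hat r)\le\Xi+2\omega$. This adds $2CH\omega$ inside the bracket. The two additions total $2H(H+C)\omega$, as claimed.
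\end{proof}

\end{document}
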